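\documentclass[12pt,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=2.5cm]{geometry}
\usepackage[colorlinks]{hyperref}

\newcommand{\E}{\operatorname{\mathbb{E}}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\cP}{\mathcal{P}}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{coro}[thm]{Corollary}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{propo}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{exa}[thm]{Example}

\title[Wishart-type matrices without path counting]{Wishart-type matrix estimation without path counting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let $X$ be a $d\times n$ matrix with independent entries $X_{ij}\sim N(0,b_{ij}^2)$. We give a short, self-contained proof that
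\begin{align*}
\E\norm{XX^T-\E XX^T}\le(1+\varepsilon)\Big\{2\max_{i}\Big(\sum_{j}\sum_{l\ne i}b_{ij}^2b_{lj}^2\Big)^{1/2}+\max_{j}\sum_{i}b_{ij}^2+\text{error}\Big\},
\end{align*}
with an explicit error and no condition on the profile $(b_{ij})$. The main theorem of Oliveira Santos on this problem has two cases. Our bound strengthens the second one, and gives the first one together with a diagonal term without which, as we show, it is false. The proof uses Gaussian integration by parts and the Cauchy--Schwarz inequality on polynomials of low degree.
\end{abstract}

\maketitle

\section{Introduction}\label{sec intro}

How far is a sample covariance matrix from its mean? For i.i.d.\ Gaussian samples, Koltchinskii and Lounici \cite{KL} answered this question up to universal constants. This note is about samples whose distributions differ. Throughout, $X$ is the $d\times n$ matrix with entries $X_{ij}=b_{ij}g_{ij}$, where $d\ge2$, the $g_{ij}$ are independent $N(0,1)$ variables, and $B=(b_{ij})\neq0$ has nonnegative entries. We study
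\begin{align*}
W=XX^T-\E XX^T
\end{align*}
and the matrix $\Delta W$ obtained from $W$ by setting its diagonal to zero. The relevant parameters are
\begin{align*}
\sigma_*&=\max_{i,j}b_{ij}, &
\sigma_C^2&=\max_{j}\sum_{i}b_{ij}^2, &
\sigma_R^2&=\max_{i}\sum_{j}b_{ij}^2,\\
\tilde\sigma_\infty^2&=\max_{i\ne l}\sum_{j}b_{ij}^2b_{lj}^2, &
\bar\sigma_\infty^2&=\max_{i}\sum_{j}b_{ij}^4, &
\sigma_\infty^2&=\max_{i}\sum_{j}\sum_{l\ne i}b_{ij}^2b_{lj}^2,
\end{align*}
and $L=\log(n\wedge d)$. The Cauchy--Schwarz inequality gives $\tilde\sigma_\infty\le\bar\sigma_\infty$.

Cai, Han and Zhang \cite{CHZ} adapted the moment comparison of Bandeira and van Handel \cite{BvH} to $W$, and bounded $\E\norm W$ with the leading term $2\sigma_R\sigma_C+\sigma_C^2$. Bandeira, Boedihardjo and van Handel \cite{BBvH} compared $W$ with a free model, at the price of a larger error. Oliveira Santos \cite{OS} refined the path counting of \cite{CHZ} so as to capture the fourth moments of $B$. His main result \cite[Theorem 1.1]{OS} depends on the ratio $\beta_\infty=\tilde\sigma_\infty\sigma_C/(\sigma_\infty\sigma_*)$. For $0<\varepsilon\le1/2$, it states that
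\begin{align}\label{OS1}
\E\norm W\le(1+\varepsilon)\Big\{2\sigma_\infty+\sigma_C^2+C(\varepsilon)\Big(\sigma_C\sigma_*+\frac{\sigma_\infty\sigma_*}{\sigma_C}\Big)\sqrt L+C(\varepsilon)^2\sigma_*^2L\Big\}
\end{align}
if $\beta_\infty\le1$, and that
\begin{align}\label{OS2}
\E\norm W\le(1+\varepsilon)\Big\{\frac{2\tilde\sigma_\infty\sigma_C}{\sigma_*}+\sigma_C^2+C(\varepsilon)(\sigma_C\sigma_*+\bar\sigma_\infty)\sqrt L+C(\varepsilon)^2\sigma_*^2L\Big\}
\end{align}
if $\beta_\infty>1$. Here $C(\varepsilon)=C(1+\varepsilon)/\sqrt{\log(1+\varepsilon)}$ for a universal constant $C$.

We prove the following statement, in which $\beta_\infty$ plays no role.

\begin{thm}\label{thm main}
Let $0<\varepsilon\le1/2$ and $c(\varepsilon)=9/\sqrt{\log(1+\varepsilon)}$. Then
\begin{align*}
\E\norm W\le(1+\varepsilon)\Big\{2\sigma_\infty+\sigma_C^2+c(\varepsilon)(\sigma_C\sigma_*+\bar\sigma_\infty)\sqrt L+c(\varepsilon)^2\sigma_*^2L\Big\}.
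\end{align*}
The same bound holds for $\E\norm{\Delta W}$ with $\tilde\sigma_\infty$ in place of $\bar\sigma_\infty$.
\end{thm}

Before comparing the two results, we must point out that \emph{inequality \eqref{OS1} is false as stated}; see Proposition \ref{propo lower}. The proof in \cite{OS} produces an additional term of order $\bar\sigma_\infty\sqrt L$, which comes from the diagonal, and then absorbs it using
\begin{align}\label{absorb}
\bar\sigma_\infty\le\sigma_\infty\sigma_*/\sigma_C.
\end{align}
However, the hypothesis $\beta_\infty\le1$ gives \eqref{absorb} only with $\tilde\sigma_\infty$ on the left. Apart from this necessary correction, Theorem \ref{thm main} contains the whole of \cite[Theorem 1.1]{OS}.

\begin{coro}\label{coro OS}
The following statements hold with $C=9$.
\begin{enumerate}
\item[(a)] If $\beta_\infty>1$, then \eqref{OS2} holds.
\item[(b)] Inequality \eqref{OS1} holds as stated under \eqref{absorb}. It holds for every $B$ once $C(\varepsilon)\bar\sigma_\infty\sqrt L$ is added inside the braces.
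\item[(c)] If $\beta_\infty\le1$, then the unmodified right-hand side of \eqref{OS1} bounds $\E\norm{\Delta W}$.
\end{enumerate}
\end{coro}

Indeed, $c(\varepsilon)\le C(\varepsilon)$, which gives (b). For (a) and (c), note that $\beta_\infty>1$ means $\sigma_\infty<\tilde\sigma_\infty\sigma_C/\sigma_*$, while $\beta_\infty\le1$ means $\tilde\sigma_\infty\le\sigma_\infty\sigma_*/\sigma_C$.

Theorem \ref{thm main} comes from a bound on Schatten norms. To treat both matrices at once, let $(Y,s)$ denote either $(W,\bar\sigma_\infty)$ or $(\Delta W,\tilde\sigma_\infty)$.

\begin{thm}\label{thm moments}
For every even $p\ge2$, we have $(\E\Tr Y^p)^{1/p}\le(n\wedge d)^{1/p}K_p$, where
\begin{align*}
K_p=2\sigma_\infty+\sigma_C^2+5\sqrt p\,(\sigma_C\sigma_*+s)+7p\,\sigma_*^2.
\end{align*}
\end{thm}

\subsection{Main ideas of the proof}
We have $\E\Tr W^p=\sum_i\E|W^{p/2}e_i|^2$, and the vectors $e_i,We_i,\dots,W^{p/2}e_i$ are polynomials of degree at most $p$ in the $g_{ij}$. So it is enough to control a \emph{single} multiplication by $W$ on such polynomials. To do this, we write multiplication by $g_{ij}$ as a derivative plus its adjoint. Then we apply one classical inequality, Lemma \ref{lemma basic}(b), along the rows and the columns of $X$.

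The idea of letting a Gaussian matrix act on polynomials of low degree through these operators is that of Bandeira, Kunisky, Nizi\'c-Nikolac, Pesenti and Wang \cite[Section 2]{BKNPW}, who use it for matrices that are linear in the Gaussian variables. Our splitting \eqref{split} is the Gaussian analogue of a computation for the free model in \cite{BBvH}, sharpened in \cite[Section 3]{OS}. What we add is the estimate of the quadratic terms in Lemmas \ref{lemma diag} and \ref{lemma off}, where the fourth moments of $B$ appear. We also observe that stopping the iteration one step early gives $n\wedge d$ instead of $d$.

This replaces all the ingredients of the proof in \cite{OS}: the expansion over shapes, the pruning of spanning trees, the comparison with a standard Wishart matrix, the sharp norm bound for that matrix, and Bernstein's inequality. No result on random matrices is used.

\subsection{Outline of the paper}
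Section \ref{sec proofs} contains the complete proofs of Theorems \ref{thm main} and \ref{thm moments}. Section \ref{sec examples} evaluates the bound on two profiles, and Section \ref{sec lower} shows that the diagonal term cannot be omitted.

\bigskip
\textit{Notation.} The indices $i,l,m$ range over $[d]=\{1,\dots,d\}$, and $j,k$ range over $[n]$. We write $e_i$ for the standard basis vectors of $\mathbb R^d$, $|\cdot|$ for the Euclidean norm and $\norm\cdot$ for the operator norm. For random scalars or vectors, $\ip fh=\E(f\cdot h)$ and $\norm f_2^2=\ip ff$. The signs $\lesssim$ and $\gtrsim$ hide universal constants.

\section{Proofs}\label{sec proofs}

All our bounds are homogeneous of degree two in $B$, so we assume in this section that $\sigma_*=1$.

\subsection{Preliminaries}
Let $\cP_p$ be the space of real polynomials of degree at most $p$ in the variables $g_a$, $a\in[d]\times[n]$. Let $\partial_a$ be the derivative with respect to $g_a$, acting entrywise on vectors. By Gaussian integration by parts, its adjoint is $\partial_a^*=g_a-\partial_a$. The product rule gives
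\begin{align}\label{ccr}
\partial_a\partial_{a'}^*=\partial_{a'}^*\partial_a+\mathbf 1_{a=a'}.
\end{align}
We need two standard facts (see \cite[Chapter 1]{Nualart}), whose proofs we recall.

\begin{lemma}\label{lemma basic}
\emph{(a)} If $h\in\cP_p$, then $\sum_a\norm{\partial_ah}_2^2\le p\norm h_2^2$.

\emph{(b)} If $S\subseteq[d]\times[n]$ and $(h_a)_{a\in S}$ are polynomials, then
\begin{align*}
\Big\|\sum_{a\in S}\partial_a^*h_a\Big\|_2^2\le\sum_{a\in S}\Big(\norm{h_a}_2^2+\sum_{a'\in S}\norm{\partial_{a'}h_a}_2^2\Big).
\end{align*}
\end{lemma}

\begin{proof}
(a) The left-hand side is the quadratic form of the symmetric operator $\sum_a\partial_a^*\partial_a=\sum_a(g_a\partial_a-\partial_a^2)$ on $\cP_p$. This operator multiplies each monomial by its degree and adds terms of lower degree. Hence its eigenvalues are $0,1,\dots,p$.

(b) By \eqref{ccr}, the left-hand side equals $\sum_{a\in S}\norm{h_a}_2^2+\sum_{a,a'\in S}\ip{\partial_{a'}h_a}{\partial_ah_{a'}}$. Now use $2\ip xy\le\norm x_2^2+\norm y_2^2$.
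\end{proof}

Since $g_a=\partial_a+\partial_a^*$, relation \eqref{ccr} also shows that, as operators on polynomials,
\begin{align*}
W_{il}=\sum_jb_{ij}b_{lj}(g_{ij}g_{lj}-\mathbf 1_{i=l})
=\sum_jb_{ij}b_{lj}\big(\partial_{ij}^*\partial_{lj}^*+\partial_{ij}\partial_{lj}+\partial_{ij}^*\partial_{lj}+\partial_{lj}^*\partial_{ij}\big).
\end{align*}
Let $f=(f_1,\dots,f_d)\in\cP_p^d$. The first two of these four terms contribute equally to $\ip f{Wf}=\sum_{i,l}\ip{f_i}{W_{il}f_l}$, as one sees by taking adjoints and exchanging $i$ and $l$. Therefore
\begin{align}\label{split}
\ip f{Wf}=2\ip f{Df+Af}+\norm u_2^2+\sum_{i,l,j}b_{ij}b_{lj}\ip{\partial_{lj}f_i}{\partial_{ij}f_l},
\end{align}
where
\begin{align*}
(Df)_i=\sum_jb_{ij}^2\partial_{ij}^*\partial_{ij}^*f_i,\qquad
(Af)_i=\sum_j\sum_{l\ne i}b_{ij}b_{lj}\partial_{ij}^*\partial_{lj}^*f_l,\qquad
u_j=\sum_ib_{ij}\partial_{ij}f_i.
\end{align*}

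\subsection{The diagonal part}

\begin{lemma}\label{lemma diag}
For $f\in\cP_p^d$, we have $\norm{Df}_2^2\le(p+2)(\bar\sigma_\infty^2+p)\norm f_2^2$.
\end{lemma}

\begin{proof}
Apply Lemma \ref{lemma basic}(b) with $S$ the $i$th row, and then Lemma \ref{lemma basic}(a) to $\partial_{ij}^*f_i\in\cP_{p+1}$. Together with \eqref{ccr}, this gives
\begin{align*}
\norm{(Df)_i}_2^2\le(p+2)\sum_jb_{ij}^4\norm{\partial_{ij}^*f_i}_2^2
=(p+2)\sum_jb_{ij}^4\big(\norm{f_i}_2^2+\norm{\partial_{ij}f_i}_2^2\big).
\end{align*}
The last sum is at most $(\bar\sigma_\infty^2+p)\norm{f_i}_2^2$, by $b_{ij}\le1$ and Lemma \ref{lemma basic}(a).
\end{proof}

\subsection{The off-diagonal part}

\begin{lemma}\label{lemma off}
For $f\in\cP_p^d$, we have $\norm{Af}_2^2\le(\sigma_\infty^2+p\sigma_C^2+p\tilde\sigma_\infty^2+p^2)\norm f_2^2$.
\end{lemma}

\begin{proof}
For $h\in\cP_p^d$, Lemma \ref{lemma basic}(b) with $S$ the $j$th column gives
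\begin{align*}
Q_i(h):=\sum_j\Big\|\sum_{l\ne i}b_{ij}b_{lj}\partial_{lj}^*h_l\Big\|_2^2
\le\sum_j\sum_{l\ne i}b_{ij}^2b_{lj}^2\Big(\norm{h_l}_2^2+\sum_m\norm{\partial_{mj}h_l}_2^2\Big).
\end{align*}
We use this once for fixed $i$ and once summed over $i$. The coefficients of the derivative terms satisfy $b_{ij}^2b_{lj}^2\le1$ and $\sum_ib_{ij}^2b_{lj}^2\le\sigma_C^2$, so Lemma \ref{lemma basic}(a) yields
\begin{align}\label{Q}
Q_i(h)\le(\tilde\sigma_\infty^2+p)\norm h_2^2,\qquad
\sum_iQ_i(h)\le(\sigma_\infty^2+p\sigma_C^2)\norm h_2^2.
\end{align}
Now apply Lemma \ref{lemma basic}(b) to $(Af)_i$, with $S$ the $i$th row. Since $\partial_{ik}$ commutes with $\partial_{lj}^*$ for $l\ne i$, we get $\norm{(Af)_i}_2^2\le Q_i(f)+\sum_kQ_i(\partial_{ik}f)$. Summing over $i$ and using \eqref{Q}, we obtain
\begin{align*}
\norm{Af}_2^2\le(\sigma_\infty^2+p\sigma_C^2)\norm f_2^2+(\tilde\sigma_\infty^2+p)\sum_{i,k}\norm{\partial_{ik}f}_2^2.
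\end{align*}
The last sum is at most $p\norm f_2^2$ by Lemma \ref{lemma basic}(a).
\end{proof}

\subsection{Proof of Theorems \ref{thm main} and \ref{thm moments}}
Both theorems rest on the following estimate.

\begin{propo}\label{propo form}
For $p\ge2$ and $f\in\cP_p^d$, we have $|\ip f{Yf}|\le K_p\norm f_2^2$.
\end{propo}

We first deduce the theorems from it.

\begin{proof}[Proof of Theorem \ref{thm moments}]
The bilinear form $\ip h{Yf}$ is symmetric, so Proposition \ref{propo form} gives $|\ip h{Yf}|\le K_p\norm h_2\norm f_2$ on $\cP_p^d$. For $1\le r\le p/2$ we may take $f=Y^{r-1}e_i$ and $h=Y^re_i$, and we find $\norm{Y^re_i}_2\le K_p\norm{Y^{r-1}e_i}_2$. Using this for $2\le r\le p/2$, we get
\begin{align*}
\E\Tr Y^p=\sum_i\norm{Y^{p/2}e_i}_2^2\le K_p^{p-2}\sum_i\norm{Ye_i}_2^2=K_p^{p-2}\sum_{i,l}\E Y_{il}^2.
\end{align*}
Since $\E W_{il}^2=(1+\mathbf 1_{i=l})\sum_jb_{ij}^2b_{lj}^2$, the last sum is at most $d(\sigma_\infty^2+2s^2)\le dK_p^2$. It is also at most $n(\sigma_C^4+\sigma_C^2)\le nK_p^2$.
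\end{proof}

\begin{proof}[Proof of Theorem \ref{thm main}]
Let $n\ge2$. Then $t=L/\log(1+\varepsilon)\ge1$, so there is an even integer $p\in[t,3t]$. For this $p$ we have $(n\wedge d)^{1/p}\le1+\varepsilon$, and hence
\begin{align*}
\E\norm Y\le(\E\Tr Y^p)^{1/p}\le(1+\varepsilon)K_p.
\end{align*}
The theorem follows because $5\sqrt p\le9\sqrt t=c(\varepsilon)\sqrt L$ and $7p\le81t=c(\varepsilon)^2L$.

In the degenerate case $n=1$ we have $L=0$, and we argue directly. Reorder the rows so that $b_{11}=1$, and write the vector $X$ as $(g,y)$ with $g=g_{11}$. Let $\rho^2=\E|y|^2=\sigma_C^2-1$. Then $\rho\le\sigma_\infty$ and $\norm{\E yy^T}=\max_{l\ge2}b_{l1}^2\le\rho$. As $\E|g^2-1|=4/\sqrt{2\pi e}<1$, splitting $W$ into blocks gives
\begin{align*}
\E\norm W\le\E|g^2-1|+\E|g||y|+\E|y|^2+\rho\le1+\rho^2+2\rho\le\sigma_C^2+2\sigma_\infty.
\end{align*}
Moreover, $\Delta W$ is the difference of $XX^T$ and its diagonal part. Both are positive semidefinite with norm at most $|X|^2$, so $\E\norm{\Delta W}\le\sigma_C^2$.
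\end{proof}

It remains to add up the terms of \eqref{split}.

\begin{proof}[Proof of Proposition \ref{propo form}]
Let $\norm f_2=1$. We have $\norm u_2^2=\sum_i\ip{f_i}{\sum_jb_{ij}\partial_{ij}^*u_j}$. By the Cauchy--Schwarz inequality and Lemma \ref{lemma basic}, with $S$ the $i$th row,
\begin{align*}
\norm u_2^4\le\sum_i\Big\|\sum_jb_{ij}\partial_{ij}^*u_j\Big\|_2^2
\le\sum_{i,j}b_{ij}^2\Big(\norm{u_j}_2^2+\sum_k\norm{\partial_{ik}u_j}_2^2\Big)
\le(\sigma_C^2+p)\norm u_2^2.
\end{align*}
Thus $\norm u_2^2\le\sigma_C^2+p$. For the last sum in \eqref{split}, Lemma \ref{lemma basic}(a) gives
\begin{align}\label{cross}
\sum_{i,l,j}b_{ij}b_{lj}\big|\ip{\partial_{lj}f_i}{\partial_{ij}f_l}\big|\le\sum_{i,l,j}\norm{\partial_{lj}f_i}_2^2\le p.
\end{align}
By Lemmas \ref{lemma diag} and \ref{lemma off}, and since $2\sqrt{p+2}\le3\sqrt p$,
\begin{align*}
2\norm{Df}_2\le3\sqrt p\,\bar\sigma_\infty+3p,\qquad
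2\norm{Af}_2\le2\sigma_\infty+2\sqrt p\,(\sigma_C+\tilde\sigma_\infty)+2p.
\end{align*}
Adding these four bounds and using $\tilde\sigma_\infty\le\bar\sigma_\infty$ proves the claim for $Y=W$.

To pass to $\Delta W$, we subtract $\sum_i\ip{f_i}{W_{ii}f_i}=2\ip f{Df}+2\sum_{i,j}b_{ij}^2\norm{\partial_{ij}f_i}_2^2$ from \eqref{split}. This deletes $Df$, which was the only source of $\bar\sigma_\infty$. It also reverses the signs of the terms $l=i$ in the last sum, which does not affect \eqref{cross}.
\end{proof}

\section{Examples}\label{sec examples}

The first example shows that the constants in $2\sigma_\infty+\sigma_C^2$ are optimal. The second shows that the gain over \eqref{OS2} can be polynomial in the dimension.

\begin{exa}
Let $b_{ij}=1$ for all $i,j$, and let $n,d\to\infty$ with $d/n$ tending to a limit in $(0,\infty)$. Then $\sigma_\infty^2=n(d-1)$, $\sigma_C^2=d$ and $\bar\sigma_\infty^2=n$. Letting $\varepsilon\to0$ slowly in Theorem \ref{thm main} gives
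\begin{align*}
\E\norm W\le(1+o(1))(2\sqrt{nd}+d).
\end{align*}
This is asymptotically exact, because $\norm W\ge\norm X^2-n$ and $\norm X/(\sqrt n+\sqrt d)\to1$ in probability \cite{Geman}.
\end{exa}

\begin{exa}
For $N\ge2$, let $B$ be block diagonal, with one $2\times N^2$ block of ones and one $N\times1$ block of ones. Then
\begin{align*}
\sigma_*=1,\qquad\sigma_C^2=\sigma_R=\sigma_\infty=\tilde\sigma_\infty=\bar\sigma_\infty=N,\qquad\beta_\infty=\sqrt N.
\end{align*}
The leading terms of \eqref{OS2} and of the bound in \cite{CHZ} both exceed $2N^{3/2}$, whereas Theorem \ref{thm main} gives $\E\norm W\lesssim N\sqrt{\log N}$.
\end{exa}

\section{Lower bounds}\label{sec lower}

We conclude by showing that the term $\bar\sigma_\infty\sqrt L$ is needed however small $\beta_\infty$ is.

\begin{propo}\label{propo lower}
Fix $d\ge3$. Let the columns of $B$ be the vectors $e_i+e_l$ for $i<l$, together with $N$ copies of each $e_i$. Then $\beta_\infty=\sqrt{2/(d-1)}\le1$, and the right-hand side of \eqref{OS1} does not depend on $N$. On the other hand, $\bar\sigma_\infty^2=N+d-1$ and
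\begin{align*}
\liminf_{N\to\infty}\frac{\E\norm W}{\bar\sigma_\infty}\gtrsim\sqrt L.
\end{align*}
In particular, whatever the constant $C$, inequality \eqref{OS1} fails for large $N$.
\end{propo}

\begin{proof}
Each row of $B$ has $N+d-1$ ones, each column has at most two, and any two rows share exactly one. Hence $\sigma_*=\tilde\sigma_\infty=1$, $\sigma_C^2=2$, $\sigma_\infty^2=d-1$, $\bar\sigma_\infty^2=N+d-1$ and $L=\log d$. This gives the claims about the parameters.

The entries $W_{11},\dots,W_{dd}$ are independent centered chi-squared variables with $\bar\sigma_\infty^2$ degrees of freedom. By the central limit theorem, $(W_{ii}/\bar\sigma_\infty)_{i\in[d]}$ converges in law to $\sqrt2\,Z$, where $Z$ is a standard Gaussian vector in $\mathbb R^d$. Since $\norm W\ge\max_i|W_{ii}|$, Fatou's lemma shows that the lower limit is at least $\sqrt2\,\E\max_i|Z_i|\gtrsim\sqrt{\log d}$.
\end{proof}

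\begin{thebibliography}{9}

\bibitem{BBvH}
A.~S. Bandeira, M.~T. Boedihardjo and R.~van Handel,
\emph{Matrix concentration inequalities and free probability},
Invent. Math. \textbf{234} (2023), 419--487.

\bibitem{BKNPW}
A.~S. Bandeira, D.~Kunisky, P.~Nizi\'c-Nikolac, L.~Pesenti and R.~Wang,
\emph{Matrix concentration and equivalent operators on Fock spaces},
arXiv:2610.01982 (2026).

\bibitem{BvH}
A.~S. Bandeira and R.~van Handel,
\emph{Sharp nonasymptotic bounds on the norm of random matrices with independent entries},
Ann. Probab. \textbf{44} (2016), 2479--2506.

\bibitem{CHZ}
T.~T. Cai, R.~Han and A.~R. Zhang,
\emph{On the non-asymptotic concentration of heteroskedastic Wishart-type matrix},
Electron. J. Probab. \textbf{27} (2022); arXiv:2008.12434.

\bibitem{Geman}
S.~Geman,
\emph{A limit theorem for the norm of random matrices},
Ann. Probab. \textbf{8} (1980), 252--261.

\bibitem{KL}
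V.~Koltchinskii and K.~Lounici,
\emph{Concentration inequalities and moment bounds for sample covariance operators},
Bernoulli \textbf{23} (2017), 110--133.

\bibitem{Nualart}
D.~Nualart,
\emph{The Malliavin Calculus and Related Topics},
2nd ed., Springer, 2006.

\bibitem{OS}
P.~Oliveira Santos,
\emph{Almost sharp covariance and Wishart-type matrix estimation},
arXiv:2307.09190 (2023).

\end{thebibliography}

\end{document}
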